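# The Number of Evaluations Required for Computing Equilibria of Concave Games with Four or More Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a game of $n$ players, each of whom chooses a point of $[0,1]^k$ and has a Lipschitz payoff that is concave in his own strategy. For fixed $n\ge4$ and $k\ge1$, we show that the number of payoff evaluations required for finding an $\varepsilon$-equilibrium is $\varepsilon^{-(n-1)k}$, up to a power of $\log(1/\varepsilon)$. Tabulating the best responses of all the players is therefore essentially optimal, even among randomized methods. If each payoff is linear in the player's own strategy, with coefficients having $r$ bounded derivatives, the exponent is $(n-1)k/r$.

## Introduction

For a continuous function $f:[0,1]^\beta\to R^\beta$, the complementarity problem on the cube (the CP) asks for an $x$ such that, for every $i$,

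$$f_i(x)>0\Rightarrow x_i=0\qquad\text{and}\qquad f_i(x)<0\Rightarrow x_i=1 .$$

An important source of such problems is the concave game of Rosen (1965). If $n$ players control $k$ variables each and the payoffs are smooth, the equilibria are the solutions of a CP with $\beta=nk$.

Scarf (1967) and Eaves and Saigal (1972) developed combinatorial methods for fixed points. Kojima (1974) adapted them to the nonlinear CP. He observed that variables which enter linearly need not be subdivided, and showed by experiment that the dimension of the subdivision strongly affects the work. In his application to concave games, however, all $nk$ strategic variables are subdivided. This raises the question of how far the structure of a game can lower the effective dimension, for any method whatever.

For functions without structure the answer is known. Following Hirsch, Papadimitriou and Vavasis (1989), Chen and Deng (2008) proved that an $\varepsilon$-fixed point of a Lipschitz map in a fixed dimension $\beta\ge2$ costs $\Theta(\varepsilon^{-(\beta-1)})$ evaluations. Chen and Teng (2007) treated randomized methods. For smooth games this gives an exponent of at most $nk-1$. In the other direction, imitation games (McLennan and Tourky (2005)) spend half of the variables on copies, and give the lower exponent $\lfloor n/2\rfloor k-1$. The PPAD-completeness of concave games (Papadimitriou, Vlatakis-Gkaragkounis and Zampetakis (2023)) and the exponential bounds for a growing number of players (Babichenko (2016)) do not determine the exponent.

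There is a natural guess. If best responses are unique and Lipschitz, one player can be eliminated, and the method of Chen and Deng then gives the exponent $(n-1)k-1$.

The main purpose of this paper is to prove that, for $n\ge4$, the exponent for concave games is $(n-1)k$. The lower bound holds even when every payoff is linear in the player's own strategy. For $k=1$ this says that a CP in at least four variables, in which no $f_i$ depends on $x_i$, is as hard as a general fixed point problem, up to logarithmic factors.

Two ingredients come from earlier work. Hiding a path in a vector field is the idea of Hirsch, Papadimitriou and Vavasis. The hardness of finding a defect of a flow in a routing network underlies Göös and Pitassi (2018) and Göös and Rubinstein (2018). The new difficulty is that any local change of $f_i$ is repeated along a whole line, so the usual embedding of a path is not available. We let the player who cannot see along a wire hold its information, while the other players fix its position and its ends. At each turn the information passes to the next player.

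This paper consists of five chapters. Chap. 1 states the theorem and prepares some lemmas. Chap. 2 gives the upper bounds. Chap. 3 constructs a hard CP, and Chap. 4 converts it into a game. Chap. 5 discusses the scope of the result.

## Notations

The integers $n,k,r$ are fixed, and $d=n-1$. Constants in $O(\cdot)$ may depend on them. The norm $|x|$, distances and Lipschitz constants refer to the maximum norm. We write $t^+=\max\{t,0\}$, and $e_i$ for the $i$-th unit vector. The projection $\pi_i$ deletes the $i$-th coordinate. A function of $\pi_ix$ is also regarded as a function of $x$.

## Chap. 1. Mathematical background

### §1. Games and evaluations

Player $i$ chooses $z^i\in[0,1]^k$ and receives $\theta_i(z)$, where $z=(z^1,\dots,z^n)$. The strategies of the other players are denoted by $z^{-i}$.

(1-1) **Definition:** A game belongs to the class $\mathcal C$ if each $\theta_i$ is 1-Lipschitz and concave in $z^i$. It belongs to the class $\mathcal L_r$ if

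$$\theta_i(z)=-\langle z^i,f^i(z^{-i})\rangle ,$$

where the partial derivatives of $f^i$ of orders $0,\dots,r$ are continuous and bounded by 1. A point $z$ is an *$\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$ by changing his own strategy. An *evaluation* at $z$ returns $\theta_1(z),\dots,\theta_n(z)$.

We count evaluations in the worst case, and no other operations. A randomized method must succeed with probability at least $2/3$ on every game of the class.

(1-2) **Theorem:** Let $n\ge4$, $k\ge1$ and $r\ge1$. There is a constant $C$ such that the following hold for all small $\varepsilon>0$.

(a) In $\mathcal C$, a deterministic method finds an $\varepsilon$-equilibrium with $O(\varepsilon^{-dk}\log(1/\varepsilon))$ evaluations. Every randomized method needs at least $\varepsilon^{-dk}/\log^C(1/\varepsilon)$.

(b) In $\mathcal L_r$, a deterministic method finds an $\varepsilon$-equilibrium with $O(\varepsilon^{-dk/r})$ evaluations. Every randomized method needs at least $\varepsilon^{-dk/r}/\log^C(1/\varepsilon)$.

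The lower bounds hold for infinitely differentiable payoffs, even if an evaluation also returns all derivatives.

(1-3) **Corollary:** Let $\beta\ge4$ be fixed. Consider functions $f:[0,1]^\beta\to R^\beta$ which are bounded by 1 together with their first derivatives, and in which $f_i$ does not depend on $x_i$. To find an $x$ within $\varepsilon$ of the projection of $x-f(x)$ onto the cube, every randomized method needs $\varepsilon^{-(\beta-1)}/\log^C(1/\varepsilon)$ values of $f$.

Proof. At such an $x$, for each $i$, either $|f_i(x)|\le\varepsilon$ or $x_i$ is within $\varepsilon$ of the endpoint prescribed by the sign of $f_i(x)$. Hence $x$ is an $\varepsilon$-equilibrium for the payoffs $-x_if_i(x)$. Apply (b) with $k=r=1$. Q.E.D.

### §2. Two lemmas on polyhedra

The construction will depend on a large integer $g$. A quantity is *moderate* if it is bounded by a fixed power of $g$. We write $a\lesssim b$ if $a\le Hb$ with a moderate $H$. We write $a\ll b$ if $a/b$ is at most a sufficiently high fixed power of $1/g$.

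(2-1) **Lemma:** Consider a finite system of linear inequalities in $R^n$ with moderate integer coefficients and arbitrary integer right sides. If $x$ violates each inequality by at most $\eta\ll1$, the system has a solution $x'$ with $|x-x'|\lesssim\eta$.

Proof. Suppose the system has no solution. By Farkas' lemma and Cramer's rule, at most $n+1$ of the inequalities, with moderate nonnegative integer multipliers, add up to $0\le b$ for a negative integer $b$. Evaluating at $x$ gives $1\lesssim\eta$, a contradiction. The distance estimate is the error bound of Hoffman (1952). For an integer matrix, its constant is at most a function of $n$ times the largest absolute value of a subdeterminant. Q.E.D.

In particular, if several such polyhedra all come within $\eta\ll1$ of $x$, they have a common point at distance $\lesssim\eta$ from $x$.

(2-2) **Lemma:** Let $\varphi$ be defined on a finite union of axis-parallel boxes, possibly degenerate, with integer vertices. Suppose that $|\varphi|\le B$ and that $\varphi$ is $L$-Lipschitz on each box. Then $\varphi$ has a $2(L+B)$-Lipschitz extension to the whole space, bounded by $B$, whose value at a point depends only on the values of $\varphi$ within distance 1.

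Proof. If points $y,y'$ of two boxes satisfy $|y-y'|<1$, the boxes have a common point lying between $y$ and $y'$ in every coordinate. Hence $\varphi$ is $2(L+B)$-Lipschitz on the union. Take

$$\min\Big\{B,\ \inf_w\big[\varphi(w)+2(L+B)|y-w|\big]\Big\}. \qquad\text{Q.E.D.}$$

### §3. A flow problem

For a large integer $m$, put

$$N=2^m,\qquad \Omega=\{0,\dots,N-1\}^d,\qquad c=(m+1)(2dm+10),\qquad g=(2^d+1)c .$$

Write each component of $u\in\Omega$ with $m$ binary digits. For $b\in\{0,1\}^d$, the *shift of type $b$* acts on the $j$-th component, for every $j$, by moving its first digit to the end and adding $b_j$ to that digit modulo 2.

Each *label* $\ell\in\{1,\dots,g\}$ is given a sign $\kappa(\ell)$ and a permutation $\omega_\ell$ of $\Omega$. For each of the $2^d$ shifts, $c$ *forward* labels have that shift and the sign $+1$. The remaining $c$ *backward* labels have the identity and the sign $-1$. Label 1 is forward. Every $\omega_\ell$ acts componentwise, by permutations $\omega_{\ell,1},\dots,\omega_{\ell,d}$.

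Take a left and a right copy of $\Omega$ as nodes. The *arc* $(u,\ell)$ joins the left node $u$ to the right node $\omega_\ell(u)$. A *state* declares each arc on or off. A node is *balanced* if the signs of its on arcs add up to 0, except that at the left node $0$ they must add up to 1.

(3-1) **Lemma:** A randomized method which finds, with probability at least $2/3$, the unbalanced node of every state having exactly one must inspect at least $N^d/(10c)$ arcs in the worst case.

Proof. Put $V=N^d$. For $u,v\in\Omega$, a unique sequence of $m$ shifts leads from $u$ to $v$. After $t$ shifts, each component consists of the last $m-t$ digits of that of $u$, followed by the first $t$ digits of that of $v$. Call $c$ parallel arcs of the same kind a *bundle*. The *route* from $u$ to $v$ performs each shift by a forward bundle followed by a backward bundle.

Let $\sigma$ be a uniformly random permutation of $\Omega$, and consider the routes from $u$ to $\sigma(u)$. A given node is reached after $t$ shifts exactly when $u\in A$ and $\sigma(u)\in A'$, for certain sets whose sizes have the product $V$. The probability that $j$ routes do so is at most $1/j!$. Call $\sigma$ *good* if this never happens for $j=2dm+10$. Since $(m+1)V\le V^2$, the probability that $\sigma$ is not good is at most $2^{-9}$. For a good $\sigma$, each bundle is used at most $c$ times.

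Omit the route starting at $a=\sigma^{-1}(0)$. In a bundle used $j$ times by the remaining routes, turn on the first $j$ arcs. For a good $\sigma$ this defines a state whose only unbalanced node is the left node $a$.

Suppose a method inspects at most $Q$ arcs. After fixing its random choices, we may assume that the event "$\sigma$ is good and the method succeeds" has probability at least $0.66$. Choose $a'\ne a$ uniformly, and obtain $\sigma'$ by exchanging the values of $\sigma$ at $a$ and $a'$. The pairs $(\sigma,\sigma')$ and $(\sigma',\sigma)$ have the same distribution.

The two systems of routes differ only in that the first contains the route from $a'$ to $\sigma(a')$, and the second the route from $a$ to $\sigma(a')$. Given a good $\sigma$, the run on $\sigma$ inspects a bundle of the former route with probability at most $Qc/(V-1)$. The same holds for $\sigma'$ and the latter route. If neither event happens, the two runs coincide and cannot both succeed. Thus

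$$1.32\le 1+2Qc/(V-1),$$

which gives the bound. Q.E.D.

## Chap. 2. A method based on tabulation

### §4. The upper bounds

We use the following result of Protasov (1996). For fixed $k$, a concave 1-Lipschitz function on $[0,1]^k$ can be maximized to within $\eta$ from $O(\log(1/\eta))$ of its values.

(4-1) **Algorithm:**

(i) For each $i$, take a simplicial subdivision of the cube of the variables $z^{-i}$, with mesh at most $\varepsilon/8$ and $O(\varepsilon^{-dk})$ vertices.

(ii) At each vertex $v$, compute a strategy $b^i(v)$ which maximizes $\theta_i(\cdot,v)$ to within $\varepsilon/2$.

(iii) Extend each $b^i$ affinely over the simplices, and compute a solution of $z^i=b^i(z^{-i})$ $(i=1,\dots,n)$.

The solution in (iii) exists by Brouwer's theorem. It can be found from finitely many linear systems, without further evaluations.

Proof of the upper bounds in Theorem (1-2). Let $z^{-i}=\sum\lambda_vv$ be the representation of $z^{-i}$ in its simplex. By concavity and the Lipschitz condition,

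$$\theta_i(z)\ge\sum_v\lambda_v\,\theta_i(b^i(v),z^{-i})\ge\max\theta_i(\cdot,z^{-i})-\frac\varepsilon2-\frac{2\varepsilon}{8}.$$

This proves the upper bound in (a).

In the class $\mathcal L_r$, a value of $f^i$ is obtained from $k$ evaluations. On a grid of mesh $h$, continuous piecewise tensor-product interpolation of degree $r$ approximates $f^i$ to within $O(h^r)$. Take $h$ to be a small constant multiple of $\varepsilon^{1/r}$. The interpolated game is concave and completely known. An $\varepsilon/2$-equilibrium of it is an $\varepsilon$-equilibrium of the given game. Q.E.D.

## Chap. 3. A complementarity problem in which no function depends on its own variable

Throughout this chapter $n\ge4$. Indices of coordinates and of component functions are read modulo $n$. We shall represent a state of §3 by a function $F:R^n\to R^n$ whose $i$-th component depends only on $\pi_ix$.

### §5. Wires and patches

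Put $R=2d+1$. A *lane* is a pair $(u,\ell)$ of a *cell* $u\in\{0,\dots,N-1\}$ and a label $\ell$. A *tuple of stage $s$* is a sequence of lanes $(a_{s+1},\dots,a_{s+d})$. Define bijections of the lanes by

$$\Theta_s(u,\ell)=(\omega_{\ell,s-1}(u),\ell)\quad(2\le s\le d+1),$$

and let $\Theta_s$ be the identity for the other $s$.

To an arc $(u,\ell)$ we assign one tuple at each of the stages $2,\dots,R$. At stage 2 it is

$$((u_1,\ell),(u_2,1),\dots,(u_d,1)).$$

To pass from stage $s$ to stage $s+1$, remove $a_{s+1}$ and append $a_{s+n}=\Theta_s(a_{s+1})$. At the same time, set the label of $a_{s+2}$ to $\ell$ if $s\le d+1$, and to 1 otherwise. At stage $R$ we obtain

$$((v_1,\ell),(v_2,1),\dots,(v_d,1)),\qquad v=\omega_\ell(u).$$

The lane $a_t$ with $t\equiv3\pmod d$ always has the label $\ell$. Hence distinct arcs have distinct tuples at every stage. At stage 1 we use a single tuple, the *source*, all of whose lanes are $(0,1)$.

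Put

$$q=20g,\qquad P=3q(R+3),\qquad W=PN,\qquad p(s,t,(u,\ell))=Wt+Pu+3qs+10\ell .$$

For a tuple of stage $s$, write $p_t=p(s,t,a_t)$ and

$$B=p\big(s-1,s,\Theta_{s-1}^{-1}(a_{s+d})\big)+3,\qquad E=p\big(s+1,s+n,\Theta_s(a_{s+1})\big)-3,$$

$$v_s=e_s+e_{s+1}+q(e_{s+3}+\dots+e_{s+d}).$$

(5-1) **Definition:** The *wire* of the tuple consists of three segments.

- Its *straight part* is given by $B\le x_s\le E$ and $x_t=p_t$ for $s+1\le t\le s+d$. Denote its ends by $x^B$ and $x^E$.
- Its *entrance ramp* is $x^B-[0,1]v_{s-1}$.
- Its *exit ramp* is $x^E+[0,1]v_s$.

For the source we take $B=-\infty$ and omit the entrance ramp.

The *patch* of the tuple is the rectangle obtained from $x^E+[1,2]v_s$ by letting $x_{s+2}$ range over

$$W(s+2)+Pu+3qs+[0,4q],$$

where $u$ is the cell of $a_{s+2}$. It does not depend on the label of $a_{s+2}$.

The exit ramp of a wire of stage $s$ ends on a patch of stage $s$. Its entrance ramp begins on a patch of stage $s-1$, namely that of $(\Theta_{s-1}^{-1}(a_{s+d}),a_{s+1},\dots,a_{s+d-1})$. The wires of the arcs and of the source, together with the patches attached to them, are called *pieces*. Their union is $K$.

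A wire is on if its arc is on, and the source is always on. Let $\kappa_t$ be the sign of the label of $a_t$ if $t\equiv3\pmod d$, and let $\kappa_t=1$ otherwise. A patch of stage $s$ is *balanced* if the sum of $\kappa_{s+2}$ over the on wires entering it equals the sum over those leaving it. The patches of stages 1 and $R$ correspond to the left and right nodes, and are balanced exactly when those nodes are. All other patches are balanced, since every arc passes through with the same sign.

The *window* of a real number $\xi$ is $\lfloor\xi/W\rfloor$. Its *offset* at stage $s$ is $(\xi\bmod P)-3qs$. Its *address* is the $s$ for which the offset lies in $(-q,2q]$. The following facts are read from the definitions.

(5-2) On a wire of stage $s$, every coordinate except $x_s$ has the address $s$. On the straight part, $x_t$ $(s+1\le t\le s+d)$ is a multiple of 10, in the window $t$, with offset in $[10,q/2]$.

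(5-3) Let *junction $s$* be the union of the exit ramps of stage $s$, the patches of stage $s$, and the entrance ramps of stage $s+1$. These carry a parameter $\lambda$ in $[0,1]$, $[1,2]$ and $[2,3]$, respectively. With offsets taken at stage $s$:

- $x_s=E+\lambda$ has the window $s+n$ and the address $s+1$;
- $x_{s+1}=p_{s+1}+\lambda$ has the window $s+1$ and the address $s$;
- $x_{s+2}$ has its offset in $[0,4q]$, and is a multiple of 10 on the ramps;
- $x_{s+3},\dots,x_{s+d}$ have their offsets in $q\lambda+[10,q/2]$.

Since $E+3$ and $p_{s+1}$ are multiples of 10, each of $x_s,x_{s+1}$ determines $\lambda$ and $a_{s+1}$. Hence each determines the other.

We say that the index $s$ *holds* the wires of stage $s$, and that both $s$ and $s+1$ hold the patches of stage $s$. An index which does not hold a piece *guards* it. Let $K_i$ be the image under $\pi_i$ of the union of the pieces guarded by $i$.

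Each guard receives one equation of the piece. For a wire of stage $s$, put

$$U=(x_s-E)^+,\qquad \bar U=\tfrac12(x_s-E+x_{s+1}-p_{s+1})^+,$$

$$T=(B-x_s)^+,\qquad \bar T=\tfrac12(B-x_s+p_{s+d}-x_{s+d})^+,$$

and

$$
\begin{aligned}
\delta_{s+1}&=x_{s+1}-p_{s+1}-U,\\
\delta_{s+2}&=x_{s+2}-p_{s+2}+q\bar T,\\
\delta_t&=x_t-p_t+q\bar T-q\bar U\qquad(s+3\le t<s+d),\\
\delta_{s+d}&=x_{s+d}-p_{s+d}+T-q\bar U .
\end{aligned}
$$

The common zeros of these functions form the wire with its ramps prolonged indefinitely. For a patch of stage $s$, put

$$
\begin{aligned}
\delta_{s+1}&=x_{s+1}-p_{s+1}-(x_s-E),\\
\delta_t&=x_t-p_t-\tfrac q2(x_s-E+x_{s+1}-p_{s+1})\qquad(s+3\le t\le s+d).
\end{aligned}
$$

Their common zeros form the plane of the patch.

Define signs by $\nu(1,t)=1$ and

$$\nu(s+1,s+2)=-\nu(s,s+2),\qquad \nu(s+1,s+n)=-\nu(s,s+1),$$

with $\nu(s+1,t)=\nu(s,t)$ for $s+3\le t\le s+d$. The functions $\nu(s,t)\kappa_t\delta_t$ are the *pins* of the piece. The pin with $t=s+1$ belongs to the guard $s+d$, and every other pin belongs to the guard $t-1$. The pin of the guard $i$ does not involve $x_i$.

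(5-4) **Lemma:** Let $h$ hold the piece $\Pi$. If $\pi_hy\in\pi_h\Pi$ and at most one pin of $\Pi$ is nonzero at $y$, then $y\in\Pi$.

Proof. For a patch, both $\delta_{s+1}$ and $\delta_{s+3}$ have nonzero derivatives in $x_s$ and in $x_{s+1}$, and the assertion follows.

For a wire, let $\pi_sy=\pi_sw$ with $w\in\Pi$. Suppose $w$ is on the exit ramp with parameter $\lambda$, or on the straight part, in which case put $\lambda=0$. With $\zeta=y_s-E$ we have

$$\delta_{s+1}=\lambda-\zeta^+,\qquad \delta_{s+3}=q\big(\lambda-\tfrac12(\lambda+\zeta)^+\big)+\eta,$$

where $\eta\ge0$, and $\eta=0$ if $y_s\ge B$. Both are nonzero unless $\zeta^+=\lambda$.

Suppose $w=x^B-\mu v_{s-1}$, or $w$ is on the straight part and $\mu=0$. In the same way, $\delta_{s+d}$ and $\delta_{s+2}$ are both nonzero unless $(B-y_s)^+=\mu$. Together these conditions place $y$ on the wire. Q.E.D.

### §6. Projections of the pieces

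(6-1) **Lemma:**

(a) Distinct pieces meet only where a ramp is attached to its patch.

(b) If $i$ guards $\Pi$ and $\Pi'$, and $y\in\pi_i\Pi\cap\pi_i\Pi'$, then their pins of index $i$ agree within distance $1/2$ of $y$.

Proof. We begin with (b). Wires of different stages $s,s'$ have disjoint projections. Indeed, since $n\ge4$, there is a coordinate other than $i,s,s'$, and it would have two addresses.

Let both pieces be wires of stage $s$. Suppose $y_s\ge W(s+2)$, so that $T=\bar T=0$ near $y$. If $i=s+1$, the pin is $\pm(x_{s+2}-p_{s+2})$, and $p_{s+2}=y_{s+2}$. For any other guard, $y_{s+1}\in p_{s+1}+[0,1]$ determines $a_{s+1}$, and hence the functions $U$ and $\bar U$. The equation $\delta_t(y)=0$ then determines $p_t$. In either case $p_t$ determines $\kappa_t$, so the pins agree.

If $y_s<W(s+2)$, then $U=\bar U=0$ near $y$. The guard $s+d$ has the pin $\pm(x_{s+1}-y_{s+1})$. The other guards determine $T$ and $\bar T$ from $y_{s+d}\in p_{s+d}+[-1,0]$, and we conclude as before.

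Let $\Pi$ be a patch of stage $s$. Then $y_s$ and $y_{s+1}$ have the addresses $s+1$ and $s$. So $\Pi'$ is a patch of stage $s$, or a wire of stage $s$ or $s+1$. Neither coordinate is a multiple of 10, and $y_{s+1}$ has the window $s+1$. Hence the point of $\Pi'$ over $y$ lies in junction $s$, with the same $\lambda$ and $a_{s+1}$. If $\Pi'$ is a wire, then $\lambda=1$ or $\lambda=2$. Substitution shows that the corresponding functions $\delta_t$ agree near $y$, except that $\delta_{s+n}$ of the later wire equals $-\delta_{s+1}$. The signs $\nu$ compensate for this exception.

At a common point in $R^n$, the same reasoning determines all the data defining the two pieces, and gives (a). Q.E.D.

(6-2) **Lemma:** There is no $x$ such that $\pi_ix\in K_i$ for every $i$.

Proof. Suppose that for every $i$ the point $\pi_ix$ lies over a piece $\Pi_i$ guarded by $i$.

Assume first that all these pieces are wires. Let $\Pi_1$ have the stage $s$, and let $\Pi_s$ have the stage $s'$. Then $s'\not\equiv s\pmod n$. A coordinate other than $1,s,s'$ has both addresses $s$ and $s'$, which is impossible.

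So some $\Pi_i$ is a patch, say of stage $s$. Let $J$ be the set of its guards, which has at least two elements. The coordinates $x_s,x_{s+1}$ have the addresses $s+1,s$. For another $j\in J$, the piece $\Pi_j$ is therefore a patch of stage $s$ or a wire of stage $s$ or $s+1$. From $\Pi_i$ and $\Pi_j$ we see that every coordinate in $J$ has the address $s$ or $s+1$.

A patch of stage $s'$ shows both addresses $s'$ and $s'+1$ to each guard. Hence $\Pi_s$ and $\Pi_{s+1}$ are not patches. They must be wires, of the stages $s+1$ and $s$, respectively. The coordinates in $J$ then have both addresses, a contradiction. Q.E.D.

(6-3) **Lemma:** Let $h$ hold $\Pi$. If $\pi_hx\in\pi_h\Pi$, and $\pi_ix\in\pi_iK$ for every $i$, then $x\in\Pi$.

Proof. Let $\pi_hx=\pi_hw$ with $w\in\Pi$. Say that $i$ *sees* a set if $\pi_ix$ lies in its projection. Offsets are taken at stage $s$. There are three cases.

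(i) *$h=s$, and $w$ is on the straight part of a wire of stage $s$.* The coordinates $x_{s-1},x_{s+1}$ are multiples of 10 with the address $s$. By (5-2) and (5-3), the index $s+2$ can see only a straight part of stage $s$ with the same lanes $a_{s+1},a_{s+d}$. These lanes determine $B$ and $E$. Hence $B\le x_s\le E$ and $x\in\Pi$.

(ii) *$h=s$, and $w$ is in junction $s$ with $0<\lambda\le2$.* If one of the indices $s+2$ and $s-1$ sees junction $s$, then $x_{s+1}$ determines $x_s$, and $x=w$.

Suppose neither does. By the addresses, each sees a wire of stage $s$ or $s+1$, or a patch of stage $s-1$. Now $x_{s+1}$ has the window $s+1$ and is not a multiple of 10. This leaves only a straight part of stage $s+1$ or a patch of stage $s-1$.

The index $s+2$ cannot see the former, since $x_{s+3}$ has offset at most $5q/2$. The index $s-1$ cannot see the latter, since $x_{s+2}$ has a nonnegative offset. Thus both kinds are seen. But they put $x_s$ in the windows $s+n$ and $s$, respectively, a contradiction.

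(iii) *$h=s+1$, and $w$ is in junction $s$ with $1\le\lambda<3$.* Again we are done if $s+2$ or $s-1$ sees junction $s$, so suppose neither does. By the addresses, each sees a wire of stage $s$ or $s+1$, or a patch of stage $s+1$. Now $x_s$ has the window $s+n$, has offset at most $7q/2$, and is not a multiple of 10. This leaves only a straight part of stage $s$ or an exit ramp of stage $s+1$.

The index $s+2$ cannot see the former, since $x_{s+3}$ has offset greater than $q$. So it sees the latter, and that offset exceeds $3q$. Hence $\lambda>2$, and $x_{s+2}$ is a multiple of 10 with the address $s+1$. The index $s-1$ can then see neither kind, a contradiction. Q.E.D.

Applying the lemma to points of $K$, we obtain

(6-4) If $h$ holds $\Pi$, then $\pi_h\Pi\cap\pi_h\Pi'=\pi_h(\Pi\cap\Pi')$ for every piece $\Pi'$.

All segments, patches, projections and regions of linearity introduced so far are given by systems to which Lemma (2-1) applies.

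### §7. The function $F$

Choose successively, as fixed powers of $1/g$,

$$1\gg\rho_0\gg\rho_1\gg\dots\gg\rho_n\gg\rho_{n+1}=\rho\gg\gamma .$$

In this section and the next, the constants implied by $\lesssim$ do not depend on these choices.

By Lemmas (2-1) and (6-1), the pins of index $i$ combine into one function $L_i$ on the $\rho_0$-neighborhood of $K_i$. It satisfies $|L_i|\lesssim D_i$, where $D_i=\operatorname{dist}(\pi_ix,K_i)$. Put

$$F_i^0=\min\Big\{1,\ L_i+\frac4{\rho_i}\Big(D_i-\frac{\rho_i}2\Big)^+\Big\}\qquad\text{if }D_i\le\rho_i,$$

and $F^0_i=1$ otherwise. This function is continuous and independent of the state. Next put

$$F_i^1=\min\{F_i^0,\ -1+2D_i'/\rho\},$$

where $D'_i$ is the distance from $\pi_ix$ to the projections of the on wires held by $i$.

By (6-4), the holder of a wire has $F^1_i=-1$ on it if it is on, and $F^1_i=1$ on it if it is off. It remains to modify $F^1$ on the patches.

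(7-1) **Lemma:** Let $\Pi$ be a patch of stage $s$, and let $\Phi=(F^1_s,F^1_{s+1})$.

(a) We have $|\Phi(y)|\ge\rho/4$ at every point $y$ of the plane of $\Pi$ which is within $\rho_n$ of $\Pi$ but not in its relative interior.

(b) If $\Pi$ is balanced, there is a map $\Psi:\Pi\to R^2$, with a moderate Lipschitz constant, which equals $\Phi$ on the boundary and satisfies $\rho/8\le|\Psi|\le2$.

Proof. (a) Suppose that $y$ has $\lambda\le3/2$. The other half is treated in the same way, with $s$ and $s+1$ exchanged.

By (6-4), $K_s$ meets $\pi_s\Pi$ only over the edge $\lambda=2$. Hence $F_s^0(y)=1$. If $F_s^1(y)=1$ we are done. Otherwise $\pi_sy$ is within $\rho$ of the projected exit ramp of an on wire attached to $\Pi$. Let $p_{s+2}$ belong to this wire. Then

$$\eta=|y_{s+2}-p_{s+2}|\le\rho ,$$

and $y$ is at distance $\lesssim\rho$ from the ramp. Consequently

$$F^1_{s+1}(y)=\nu(s,s+2)\,\kappa_{s+2}\,(y_{s+2}-p_{s+2}).\tag{7-2}$$

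Since $y$ is not interior to $\Pi$, it has $\lambda\le1$. So $F^1_s(y)\le-1+2\eta/\rho$. Either $\eta\ge\rho/4$, or $F^1_s(y)\le-1/2$.

(b) On the two edges where $x_{s+2}$ is extreme, $\Phi=(1,1)$. Thus each of the edges $\lambda=1$ and $\lambda=2$, traversed with increasing $x_{s+2}$, gives a loop which avoids the origin.

By (7-2), the first loop crosses the negative first axis exactly at the ends of the entering on wires. Its winding number is $-\nu(s,s+2)\sum\kappa_{s+2}$, summed over those wires. The second loop crosses the negative second axis exactly at the ends of the leaving on wires. Its winding number is $\nu(s+1,s+2)\sum\kappa_{s+2}$, summed over those. For a balanced patch the two numbers are equal.

Write both loops in polar form, with continuous angles starting at $\pi/4$. The angles end at the same value. Interpolate the radius and the angle linearly in $\lambda$. The edges have length $4q$ and the radii are at least $\rho/4$, so the angles and all Lipschitz constants are moderate. Q.E.D.

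Let $\Pi$ be a balanced patch and let $h$ be one of its holders. Let $w(x)$ be the point of the plane of $\Pi$ which agrees with $x$ in the two coordinates of $\{s,s+1,s+2\}\setminus\{h\}$. We index the components of $\Psi$ by $s$ and $s+1$. Add to $F^1_h$ the *correction*

$$\big(\Psi_h-F_h^1\big)(w(x))\cdot\big(1-|\pi_h(x-w(x))|/\rho\big)^+ ,$$

taken to be zero if $w(x)\notin\Pi$. It is continuous, does not depend on $x_h$, and is supported within $\rho$ of $\pi_h\Pi$. By (6-4), the corrections of one component have disjoint supports.

Let $F$ be the result of all the corrections. Then $F=O(1)$, its Lipschitz constant is moderate and independent of $\gamma$, and $F_i$ depends only on $\pi_ix$. On any unit ball, $F$ is determined by a moderate number of arcs, which can be listed without knowing the state. Indeed, a point of the projection of a held piece determines all the cells of its tuple, and at most $2g$ wires are attached to a patch.

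(7-3) **Theorem:** If $|F(x)|\le\gamma$, then $x$ is within distance 1 of an unbalanced patch.

Proof. Every $\pi_ix$ is within $\rho_1$ of $\pi_iK$, since otherwise $F_i(x)=1$. By Lemmas (2-1) and (6-2), some $h$ has $F_h^0(x)=1$. Since $F_h(x)\ne1$, the point $\pi_hx$ is within $\rho$ of the projection of a piece $\Pi$ held by $h$. Among all pairs $(h,\Pi)$ with this last property, choose one in which $\Pi$ is a patch, if possible. Lemmas (2-1) and (6-3) give

$$\operatorname{dist}(x,\Pi)\lesssim\rho_1 .$$

For each guard $i$ of $\Pi$, the value $L_i(x)$ is therefore that of the pin of $\Pi$. Moreover $F_i(x)=F^0_i(x)$. If $\Pi$ is a patch, this holds because, by (6-4), no piece held by $i$ has a projection meeting $\pi_i\Pi$. If $\Pi$ is a wire, the same is true of the wires held by $i$, and no correction is active by the choice of $\Pi$.

We claim that $D_i\le\rho_i/2$ for every guard. Otherwise let $i\in\{1,\dots,n\}$ be the least guard for which this fails. A guard $j<i$ has $|L_j(x)|=|F_j(x)|\le\gamma$. A guard $j>i$ has $D_j\le\rho_j$, and hence $|L_j(x)|\lesssim\rho_{i+1}$. Thus all pins but one are $\lesssim\rho_{i+1}$ in absolute value. Lemmas (5-4) and (2-1) give $\operatorname{dist}(x,\Pi)\lesssim\rho_{i+1}$. This contradicts $D_i>\rho_i/2$.

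It follows that every pin of $\Pi$ is at most $\gamma$ in absolute value at $x$. Hence the pins have a common zero $y$ with $|x-y|\lesssim\gamma$. By Lemmas (5-4) and (2-1), also $\operatorname{dist}(y,\Pi)\lesssim\rho$.

Suppose $\Pi$ is a wire. Its prolongations run into the attached patches, so by the choice of $\Pi$ the point $y$ lies on the wire itself. Then $|F^1_h(y)|=1$. Since $F_h(x)=F_h^1(x)$, this contradicts $|F(x)|\le\gamma$.

So $\Pi$ is a patch, and $y$ lies in its plane. If $\Pi$ were balanced, $(F_s,F_{s+1})(y)$ would equal $\Psi(y)$ for $y\in\Pi$, and $\Phi(y)$ otherwise. Lemma (7-1) would give $|F(y)|\ge\rho/8$. This is impossible because $\gamma\ll\rho$. Q.E.D.

### §8. Boundary conditions

Let $Z\ge(R+n+2)W$. For $2\le i\le n$, let $i'$ be the successor of $i$ in the cycle $(2,3,\dots,n)$. Let $p_2,\dots,p_n$ be the constant coordinates on the straight part of the source.

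Let $b_j(x_1)$ decrease linearly from $p_j$ to 2 on $[0,W]$, and equal 2 for $x_1\ge W$. Let $[t]$ denote the point of $[-1,1]$ nearest to $t$. On $[0,Z]^n$ define

$$G_1=F_1,\qquad G_i=\sigma_i\min\{F_i,\ [x_{i'}-b_{i'}(x_1)]\}\quad(2\le i\le n),$$

where $\sigma_n=(-1)^n$ and the other $\sigma_i$ are 1. The function $G$ has the same properties of boundedness, Lipschitz continuity and locality as $F$, and $G_i$ does not depend on $x_i$.

Call $x$ a *$\gamma$-solution* if, for every $i$,

$$G_i(x)>\gamma\Rightarrow x_i=0,\qquad G_i(x)<-\gamma\Rightarrow x_i=Z .$$

(8-1) **Theorem:** Every $\gamma$-solution is within distance 1 of an unbalanced patch.

Proof. Suppose $x_{i'}\in\{0,Z\}$ for some $i\ge2$. Then $F_i=1$ and $|G_i|=1$. So $x_i$ is the opposite endpoint if $\sigma_i=1$, and the same endpoint if $\sigma_i=-1$. Going around the cycle reverses the endpoint an odd number of times, which is impossible. Hence $0<x_i<Z$ and $|G_i(x)|\le\gamma$ for all $i\ge2$.

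Suppose $x_1<W$. In this region $F_i$ $(i\ge2)$ is affected only by the source, whose pin is $L_i=x_{i'}-p_{i'}$. Thus $\sigma_iG_i\ge\min\{1,L_i\}$, and so $x_j\le p_j+\gamma$ for all $j\ge2$. We claim that

$$|x_j-p_j|\le\gamma\qquad(j\ge2).$$

If $x_1=0$, this follows from $\sigma_iG_i\le[L_i]$. If $x_1>0$, then $|F_1(x)|\le\gamma$. Every piece except the source has $x_2\ge p_2+1$, so $\pi_1x$ is within $\rho$ of the projection of the source. Since $x_2\le p_2+\gamma$, we get $|x_j-p_j|\lesssim\rho$ for all $j\ge2$. At such a point $\sigma_iG_i=L_i$, and the claim follows.

The source is on, so the claim gives $G_1(x)\le-1/2$. This requires $x_1=Z$, a contradiction.

Therefore $x_1\ge W$. If $x_j\le3$ for some $j\ge2$, then $G_1=1$, which requires $x_1=0$. Hence all these $x_j$ exceed 3, and $|F_i(x)|\le\gamma$ for $i\ge2$. In particular $x_1\ne Z$, since $F_2=1$ there. So also $|F_1(x)|\le\gamma$, and Theorem (7-3) applies. Q.E.D.

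## Chap. 4. Application to games

### §9. The lower bounds

We fold the long interval $[0,Z]$ into a $k$-dimensional cube. Each player uses $k-1$ of his variables to confine the next player to the resulting curve.

Let $M\ge4$ be the least integer such that

$$Z=(M+1)^k-1\ge(R+n+2)W .$$

Then $M^k$ and $N$ agree up to a moderate factor.

Put $\Gamma_1=[-M,2M]$. The curve $\Gamma_j\subset R^j$ follows $\Gamma_{j-1}$ in its first $j-1$ coordinates, starting with $y_j=0$. At each integer point of $\Gamma_{j-1}\cap[0,M]^{j-1}$ it pauses and moves $y_j$ to the other end of $[0,M]$.

The curve $\Gamma=\Gamma_k$ consists of a path of length $Z$ through all integer points of $[0,M]^k$, and two tails in the first direction. Let $\tau:\Gamma\to[0,Z]$ be the arc length on this path. It equals 0 on the tail $y_1<0$, and $Z$ on the tail $y_1>M$.

For $j\ge2$, the curve $\Gamma_j$ divides the strip $\Gamma_{j-1}\times[-M,2M]$ into a lower and an upper part. On the strip put

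$$\psi_j=\mp\min\{1,\operatorname{dist}(\cdot,\Gamma_j)\},$$

with the minus sign on the lower part. On $[-M,2M]^j$, also put $\psi_j=-1$ for $y_j\le-1$, and $\psi_j=1$ for $y_j\ge M+1$. Extend $\psi_j$ by Lemma (2-2). Its Lipschitz constant is $O(1)$. By induction on $j$ we obtain

(9-1) If $y\in[-M,2M]^k$ and $|\psi_j(y)|\le\eta$ for $j=2,\dots,k$, with $\eta$ small, then $\operatorname{dist}(y,\Gamma)=O(\eta)$.

Use the coordinates $y^i=3Mz^i-(M,\dots,M)$ for the strategies. On $\Gamma^{n-1}$, consider $G_i$ evaluated at the arguments $\tau(y^j)$, $j\ne i$. Extend it by Lemma (2-2) to a function $\hat G_i(y^{-i})$. Put

$$A^i=\big(\hat G_i,\ \sigma'_i\psi_2(y^{i+1}),\dots,\sigma'_i\psi_k(y^{i+1})\big),$$

where $\sigma'_n=(-1)^{n+1}$ and the other $\sigma'_i$ are 1.

Choose a fixed power $\eta$ of $1/g$ with $\eta\ll\gamma$. Convolution with a smooth kernel of radius $\ll\eta$ gives a function $\tilde A^i(y^{-i})$ within $\eta/2$ of $A^i$, with moderate derivatives up to order $r$. Define

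$$\theta_i(z)=-\alpha\langle z^i,\tilde A^i(y^{-i})\rangle,\qquad \alpha=\frac1{HM^r}.$$

For a suitable fixed power $H$ of $g$, this game belongs to $\mathcal L_r$. For $r=1$ we may take $H$ so that it also belongs to $\mathcal C$. Put $\varepsilon_m=\alpha\eta/8$.

(9-2) **Lemma:** From an $\varepsilon_m$-equilibrium of this game, an unbalanced node can be obtained without further evaluations.

Proof. If a component $A^i_j$ exceeds $\eta$ at the equilibrium, then $z^i_j<1/4$, and hence $y^i_j\le-1$. Likewise, $A^i_j<-\eta$ implies $y^i_j\ge M+1$.

Suppose $|\psi_j(y^{i+1})|>\eta$ for some $i$ and some $j\ge2$. Then $y^i_j$ lies in one of these two extreme ranges, so $|\psi_j(y^i)|=1$. The same conclusion passes to every player. Going around the cycle of players reverses the range an odd number of times, which is impossible.

By (9-1), a nearest point $w^i\in\Gamma$ to $y^i$ is therefore at distance $O(\eta)$. Put $x_i=\tau(w^i)$. Since $\eta\ll\gamma$,

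$$|G_i(x)-\hat G_i(y^{-i})|\le\gamma/2 .$$

If $G_i(x)>\gamma$, then $y^i_1\le-1$. So $w^i$ is on the first tail, and $x_i=0$. Similarly, $G_i(x)<-\gamma$ gives $x_i=Z$. Thus $x$ is a $\gamma$-solution. By Theorem (8-1), its windows and cells identify an unbalanced patch, and hence an unbalanced node. Q.E.D.

Proof of the lower bounds in Theorem (1-2). In a neighborhood of any point, the payoffs are determined by $G$ on $O(1)$ unit balls. Hence an evaluation, with all derivatives, can be simulated by inspecting a moderate number of arcs. By Lemmas (3-1) and (9-2), finding an $\varepsilon_m$-equilibrium requires $N^d/g^{O(1)}$ evaluations.

Now $g=O(m^2)$, and $\varepsilon_m$ equals $N^{-r/k}$ up to a factor $m^{O(1)}$. For a given small $\varepsilon$, take the largest $m$ with $\varepsilon_m\ge\varepsilon$. Then $m=O(\log(1/\varepsilon))$ and

$$N\ge\varepsilon^{-k/r}/\log^{O(1)}(1/\varepsilon).$$

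This proves the lower bound in (b). The case $r=1$ proves that in (a). Q.E.D.

## Chap. 5. Concluding discussion

### §10. On the effective dimension and the range of the result

In the setting of Kojima (1974), a variable which enters every function linearly, with constant coefficients, can be removed from the subdivision. Theorem (1-2) gives the exact saving under the weaker structure of a concave game. For $n\ge4$, the exponent falls from the general value $nk-1$ to $nk-k$. There is no saving at all when the strategies are scalars. The further unit which is gained when best responses are unique and Lipschitz cannot be gained from concavity alone.

The theorem concerns evaluations, with $n$ and $k$ fixed. Algorithm (4-1) stores a large table, and we make no claim that its storage or its arithmetic work is optimal. We have also not determined the power of the logarithm.

The upper bounds hold for every $n\ge2$. The lower bound uses $n\ge4$, since a patch needs two holders and two guards. Some restriction is necessary: for $n=2$ and $k=1$, bisection applied to $b^1\circ b^2$ needs only a power of $\log(1/\varepsilon)$ evaluations. The other cases with two or three players are not settled here.
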